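# The worst-case error of the ψ-regression forecast interval for functional ergodic data

Claude

*Autonomous unpublished manuscript*

**Abstract:** We consider the studentized confidence interval for the ψ-regression function at the moment it is used for forecasting, that is, when the newest curve falls in the smoothing window. The curves are only assumed stationary and ergodic, and they may react to past errors. We show that an interval of nominal error $\alpha$ has worst-case asymptotic error $(1+o(1))\,\alpha\log^2(1/\alpha)$ as $\alpha\to0$. The upper bound needs no mixing or conditional small-ball assumption. It is attained by a single ergodic process with i.i.d. errors and any prescribed nonatomic law for the curves.

**Keywords:** Robust regression, functional data, ergodic data, forecasting, coverage probability.

## 1 Introduction

Forecasting a real quantity from the latest observed curve is one of the main uses of nonparametric functional statistics (Ferraty and Vieu (2006)). When outliers are expected, the local mean is replaced by a local M-estimator. Its convergence was proved by Azzedine et al. (2008), and its asymptotic normality by Attouch et al. (2009, 2010) for independent and mixing data.

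Laïb and Louani (2010) replaced mixing by ergodicity, a martingale structure for the errors, and conditions on conditional small-ball probabilities. In this framework Benziadi, Gheriballah and Laksaci (2016) studied the asymptotic normality of the robust estimator at a fixed curve. They derived a confidence interval from which the small-ball probability cancels (their Section 6.1), and they proposed to use the estimator at the last observed curve (their Section 6.3). These two applications suggest a question. The interval involves no knowledge of the law of the curves. How often can it fail at the forecast date, if nothing is assumed about their dynamics beyond stationarity and ergodicity?

It is not clear in advance that any bound exists, since the number of curves in the window may depend on past errors. Delattre and Gaïffas (2011) obtain risk bounds with random rates in such models. Shin, Ramdas and Rinaldo (2019) show that the normalized error of a mean has no bounded risk over all stopping times, and they correct it by logarithms or iterated logarithms of the sample size. Fischer and Glynn (2026) study how often the usual interval covers along a growing sample with a deterministic horizon. To our knowledge, the worst-case coverage at the forecast date has not been determined.

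We show that a nominal error $\alpha$ becomes, in the worst case, asymptotically $\alpha\log^2(1/\alpha)$. No correction growing with the sample size is needed. By timing its visits to the window, the process can choose how many earlier visits remain in the sample. Choosing this number within a factor $e$ multiplies the error by $\log(1/\alpha)$, as is known from the theory of scan statistics (Pickands (1969), Siegmund and Venkatraman (1995)). The new point is that a stationary process can exploit $(1+o(1))\log(1/\alpha)$ such ranges at once, and no more. We also use the stationarity of a process seen at its return times (Kakutani (1943)), an idea applied to forecasting by Morvai, Yakowitz and Algoet (1997).

Section 2 defines the interval and Section 3 gives the hypotheses. The results are in Section 4, followed by special cases in Section 5 and applications in Section 6. The lemmas are proved in the Appendix.

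## 2 The ψ-regression model and its forecast interval

Let $(X_i,Y_i)_{i\in\mathbb Z}$ be strictly stationary with values in $\mathcal F\times\mathbb R$, where $(\mathcal F,d)$ is a Polish metric space. Let $\mu$ be the law of $X_i$. The ψ-regression $\theta_x$ is the zero in $t$ of
$$\Psi(x,t)=\mathbb E[\psi(Y_i,t)\mid X_i=x].$$

A *window* is a Borel function $w:\mathcal F\to[0,1]$ with $\mu(w^2)>0$. The main examples are a kernel $K(d(x,\cdot)/h)$ and the indicator of a cell of a partition. With sums over $1\le i\le n$, put
$$w_i=w(X_i),\qquad U=\sum w_i,\qquad V=\sum w_i^2 .$$
The estimator $\hat\theta_w$ is the zero of $\sum w_i\psi(Y_i,\cdot)$. Its smoothed target $\bar\theta_w$, which absorbs the bias, is the zero of $\sum w_i\Psi(X_i,\cdot)$. With $\dot\psi=\partial\psi/\partial t$, the standard error of Benziadi et al. (2016) is
$$\hat s_w=\frac{(V\hat\lambda)^{1/2}}{U\hat\Gamma},\qquad \hat\lambda=\frac1U\sum w_i\psi^2(Y_i,\hat\theta_w),\qquad \hat\Gamma=-\frac1U\sum w_i\dot\psi(Y_i,\hat\theta_w).$$
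Set $T_w=(\hat\theta_w-\bar\theta_w)/\hat s_w$, with $T_w=\infty$ if this is not well defined.

The forecaster fixes a finite family $\mathcal W_n$ of windows and uses one that contains $X_{n+1}$. We define the error of the interval $\hat\theta_w\pm c\hat s_w$ by
$$\mathcal E_n(c)=\frac{\sum_{w\in\mathcal W_n}\mathbb E\big[w^2(X_{n+1})\,\mathbb 1\{|T_w|>c\}\big]}{\sum_{w\in\mathcal W_n}\mu(w^2)}. \tag{1}$$
For a partition, this is the probability that the forecast interval misses its target. For a single flat kernel, it is the conditional probability of a miss given that $X_{n+1}$ lies in the ball $B(x,h)$. Other kernels are discussed in Section 5.

## 3 Notations, hypotheses and comments

We write $C$ for generic constants, $\varphi$ for the standard normal density, $W$ for a standard Brownian motion, and
$$\Lambda(c)=\tfrac12c^3\varphi(c).$$
Note that $\Lambda(c+O(c^{-2}))\sim\Lambda(c)$ as $c\to\infty$.

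**(A1)** The conditional law of $Y_i$ given $X_i$ and $(X_k,Y_k)_{k<i}$ depends only on $X_i$.

**(A2)** The function $\psi(y,\cdot)$ is nonincreasing and Lipschitz, uniformly in $y$, with a right-continuous right derivative $\dot\psi$. Put $\omega_\delta(x,y)=\sup_{|t-\theta_x|<\delta}|\dot\psi(y,t)-\dot\psi(y,\theta_x)|$. Then
$$\bar\omega(\delta):=\sup_x\mathbb E[\omega_\delta(x,Y)\mid X=x]\to0\quad\text{as }\delta\to0 .$$

**(A3)** The functions $\theta_x$, $\lambda_x=\mathbb E[\psi^2(Y,\theta_x)\mid X=x]$ and $\Gamma_x=-\mathbb E[\dot\psi(Y,\theta_x)\mid X=x]$ are uniformly continuous. The last two are bounded away from zero, and $\mathbb E[\psi^4(Y,\theta_x)\mid X=x]\le C$.

**(A4)** The largest diameter of the sets $\{w>0\}$, $w\in\mathcal W_n$, tends to zero, and $|\mathcal W_n|=o\big(n\sum_w\mu(w^2)\big)$.

Let $\eta_n\to0$ be the largest oscillation of $\theta$, $\lambda$ or $\Gamma$ on one of these sets.

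*Comments on the hypotheses.* Hypothesis (A1) gives the errors the martingale structure usual in this literature, while $X_i$ may depend arbitrarily on the past. Hypothesis (A2) covers least squares. It also covers Huber's score when the conditional densities are uniformly bounded. For one flat kernel, (A4) says that $h\to0$ and $n\mu(B(x,h))\to\infty$. For a partition, it says that there are $o(n)$ cells, all small.

## 4 Results

**Theorem 1.** *There is a universal function $\Lambda^+$, with $\Lambda^+(c)\sim\Lambda(c)$ as $c\to\infty$, such that under (A1)–(A4)*
$$\limsup_{n\to\infty}\mathcal E_n(c)\le\Lambda^+(c)\qquad\text{for all }c>0 .$$

**Theorem 2.** *Let $\mu$ be nonatomic and let $(\mathcal W_n)$ satisfy (A4). Let $\psi(y,t)=\psi_0(y-t)$, and fix a function $\theta$ and an error law such that the model $Y=\theta_X+\varepsilon$, with $\varepsilon$ independent of $X$, satisfies (A2) and (A3). Then there is a stationary ergodic process satisfying (A1), with $X_i\sim\mu$, $Y_i=\theta_{X_i}+\varepsilon_i$ and i.i.d. errors of the given law, for which*
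$$\limsup_{n\to\infty}\mathcal E_n(c)\sim\Lambda(c)\qquad\text{as }c\to\infty .$$

In the setting of Theorem 2, let $\mathcal E^*(c)$ be the supremum of $\limsup_n\mathcal E_n(c)$ over all stationary ergodic processes that satisfy (A1) and have the given law of $(X_1,Y_1)$. Let $z_\alpha$ be the $1-\alpha/2$ normal quantile.

**Corollary 1.** *As $\alpha\to0$,*
$$\mathcal E^*(z_\alpha)\sim\alpha\log^2(1/\alpha).$$

*Proof of Theorems 1 and 2 and Corollary 1.* For a window $w$, fix a point $a$ with $w(a)>0$ and put
$$dQ=\frac{w^2(X_{n+1})}{\mu(w^2)}\,d\mathbb P,\qquad \xi_i=\frac{\psi(Y_i,\theta_{X_i})}{\sqrt{\lambda_a}},\qquad Z_w=\frac{\sum w_i\xi_i}{\sqrt V},$$
with $0/0=0$. Then $\mathcal E_n(c)$ is a weighted average of the numbers $Q(|T_w|>c)$. By (A4), windows with $n\mu(w^2)\le K_n$ have total weight $o(1)$ if $K_n\to\infty$ slowly enough. It therefore suffices, in the first three lemmas, to treat an arbitrary sequence $w=w^{(n)}\in\mathcal W_n$ with $n\mu(w^2)\to\infty$.

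**Lemma 1.** *Under (A1)–(A4), $V\to\infty$ in $Q$-probability, $Z_w=O_Q(1)$ and $T_w=Z_w+o_Q(1)$.*

**Lemma 2.** *Under (A1)–(A4), on an extension of the space there are, for each $n$, a $Q$-stationary sequence $(N_j,\zeta_j)_{j\in\mathbb Z}$ with integers $N_j\ge0$ and a filtration $(\mathcal K_j)_{j\ge0}$ such that:*

*(a) $j-N_j$ is nondecreasing, and $N:=N_0$ is $\mathcal K_0$-measurable and tends to infinity in probability;*

*(b) $(\zeta_j)_{j\ge1}$ are martingale differences whose conditional variances tend uniformly to 1 and whose conditional fourth moments are at most $C$;*

*(c) $Z_w=S_{N-1}/\sqrt N+o_Q(1)$, where $S_\ell=\zeta_{-\ell+1}+\dots+\zeta_0$.*

**Lemma 3.** *There is a universal function $\Lambda_1\sim\Lambda$ such that (a) and (b) imply*
$$\limsup_n Q\big(|S_{N-1}|>c\sqrt N\big)\le\Lambda_1(c).$$

These lemmas give Theorem 1, with $\Lambda^+(c)=\Lambda_1(c-c^{-2})$ for large $c$ and $\Lambda^+(c)=1$ otherwise.

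For the lower bound, put
$$R=e^{c^2/2-c},\qquad \kappa=c^{-3/2},\qquad c_+=c+2c^{-2}.$$
Call $[u,v]\subset[0,R]$ *significant* if $v-u\ge1$ and $|W_v-W_u|\ge c\sqrt{v-u}$. A *conflict* is a significant interval $[0,\ell]$ containing a significant interval that has length at most $(1-\kappa)\ell$ or an increment of the opposite sign. Define
$$p(c)=\mathbb P\Big(\sup_{1\le\ell\le R}|W_\ell|/\sqrt\ell>c_+\ \text{ and there is no conflict}\Big).$$

**Lemma 4.** *As $c\to\infty$, $p(c)\ge(1-o(1))\Lambda(c)$.*

Now cut i.i.d. variables $\xi_1,\dots,\xi_{Jb}$, of a fixed law with mean 0 and variance 1, into $J$ consecutive blocks of length $b$. A *schedule* is a sequence $0=y_1<\dots<y_J<J$ in $2^{-J}\mathbb Z$, with no two terms at distance exactly 1, such that $y_{j+1}$ is a function of the first $j$ blocks. For an index $i$ in block $j$, let $I(i)$ be the set of indices $l<i$ lying in blocks $j'$ with $y_j-y_{j'}<1$. Call $i$ *successful* if
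$$\Big|\sum_{l\in I(i)}\xi_l\Big|>c\,|I(i)|^{1/2}.$$

**Lemma 5.** *For large $c$ and any $\delta>0$ there is $J$ such that, for every $b\ge1$, some schedule makes the expected proportion of successful indices at least $p(c)-\delta$.*

**Lemma 6.** *In the setting of Theorem 2 there is a stationary ergodic process of the required form with the following property. For all large $c$ and all rational $c'>c$, the quantity (1), with $Z_w$ in place of $T_w$, has upper limit at least $p(c')$.*

By Lemma 1, the conclusion of Lemma 6 also holds for $\mathcal E_n(c)$. Taking $c'<c+c^{-2}$ and using Lemma 4 and Theorem 1 gives Theorem 2. Corollary 1 follows from $\alpha\sim2\varphi(z_\alpha)/z_\alpha$ and $z_\alpha^2\sim2\log(1/\alpha)$. ∎

## 5 Some special cases

**(i) The partition case.** Let $\mathcal W_n$ consist of the indicators of $o(n)$ disjoint cells, with diameters tending to zero and total measure tending to one. Then $\mathcal E_n(c)$ is, up to $o(1)$, the unconditional error probability of the forecast interval. If the balls of radius $h$ form a partition, as for an ultrametric, this is the flat-kernel forecast centred at $X_{n+1}$. In a general metric our results concern windows fixed in advance, and do not cover a ball recentred at $X_{n+1}$.

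**(ii) The kernel case.** Let $w=K(d(x,\cdot)/h)$, with $K$ nonincreasing, vanishing outside $[0,1)$, and $K(1-)>0$. Put $\phi(x,h)=\mu(B(x,h))$. Then
$$\mathbb P\big(|T_w|>c\mid X_{n+1}\in B(x,h)\big)\le\frac{\mu(w^2)}{K(1-)^2\phi(x,h)}\,\mathcal E_n(c).$$
Suppose that $\phi(x,th)/\phi(x,h)\to0$ for every $t<1$, as happens for small-ball probabilities of exponential type. Then $w(X_{n+1})\to K(1-)$ in conditional probability, so the left side equals $\mathcal E_n(c)+o(1)$. Both theorems then hold for this conditional probability itself.

*Remark.* Hypothesis (H1) of Benziadi et al. (2016) asks that the conditional ball probabilities be positive and average to $\phi(x,r)$ for each radius $r$. For fixed $r$, the averaging follows from the ergodic theorem and the martingale law of large numbers. The process of Lemma 6 also has the positivity property. Yet, along a subsequence, the window around $x$ contains no observation with probability tending to one. So their hypothesis has to be read at radii of order $h_n$, as it is used in their proof. In that form it goes beyond ergodicity, and Theorem 1 does not need it.

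**(iii) The independent case.** For i.i.d. data, Lemma 1 and Lyapunov's theorem give $\mathcal E_n(z_\alpha)\to\alpha$. The factor $\log^2(1/\alpha)$ is thus entirely due to the dynamics of the curves.

## 6 Some applications

### 6.1 A forecast interval valid under ergodicity alone

Let $c_\alpha=\inf\{c:\mathcal E^*(c)\le\alpha\}$. The two theorems give $\Lambda(c_\alpha)\sim\alpha$, that is,
$$c_\alpha^2=z_\alpha^2+4\log\log(1/\alpha)+o(1).$$
The necessary correction is an iterated logarithm of the level, independent of the sample size. Since $|\bar\theta_w-\theta_{X_{n+1}}|\le\eta_n$ when $w(X_{n+1})>0$, the interval
$$\hat\theta_w\pm(c\,\hat s_w+\eta_n),\qquad c>c_\alpha,$$
misses $\theta_{X_{n+1}}$ with asymptotic error at most $\alpha$, in the sense of (1). The expansion is for small $\alpha$. We do not determine $c_\alpha$ at a fixed level such as 5%.

### 6.2 The rate of the forecast

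The proof of Lemma 1 shows that $\hat s_w=O_Q(V^{-1/2})$ and $1/V=O_Q\big(1/(n\mu(w^2))\big)$. Hence
$$\hat\theta_w-\theta_{X_{n+1}}=O_Q\Big(\eta_n+(n\mu(w^2))^{-1/2}\Big),$$
which is the rate for independent data. Dependence among the curves can affect the level of the interval, but it cannot worsen this rate.

## 7 Appendix

We use two Gaussian facts. The process $O_u=e^{-u/2}W_{e^u}$ is stationary with covariance $e^{-|u|/2}$, and Pickands' theorem (Leadbetter et al. (1983), Chapter 12) gives
$$\mathbb P\Big(\sup_{0\le u\le1}O_u>y\Big)\sim\tfrac12y\varphi(y)\qquad(y\to\infty). \tag{2}$$
If $Z,Z'$ are jointly normal, standard, and have correlation $\rho\ge0$, then considering $Z\pm Z'$ gives
$$\mathbb P(|Z|\ge y,\ |Z'|\ge y)\le2e^{-y^2/(1+\rho)}. \tag{3}$$

We also use two martingale results from Hall and Heyde (1980, Chapters 2 and 4).

- *Rosenthal's inequality.* The fourth moment of the maximum of a martingale is at most a constant times the second moment of its predictable variation plus the sum of the fourth moments of its increments.
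- *The invariance principle.* For martingale arrays with conditional variances tending uniformly to 1 and bounded conditional fourth moments, the normalized partial-sum process converges weakly to $W$.

### Proof of Lemma 1

Let $H$ be a statistic of the observations $1,\dots,n$. Let $H_m$ and $V_m$ denote $H$ and $V$ computed from the observations $m-n,\dots,m-1$. For every $v\ge0$,
$$\sum_{m=n+1}^{2n}w_m^2\,\mathbb 1\{1+V_m\le v\}\le v,$$
because the last $m$ counted satisfies $w_{n+1}^2+\dots+w_m^2\le1+V_m$. Take $v=\max_m H_m^2/y^2$ and use stationarity:
$$Q\big(|H|>y\sqrt{1+V}\big)\le\frac{\mathbb E\max_{n<m\le2n}H_m^2}{y^2\,n\mu(w^2)}. \tag{4}$$
A constant $H$ gives $Q(1+V<v)\le v/(n\mu(w^2))$, so $V\to\infty$. If $H=\sum\Delta_i$ with stationary martingale differences $\Delta_i$, Doob's inequality gives
$$\mathbb E\max_{n<m\le2n}H_m^2\le32\,n\,\mathbb E\Delta_1^2. \tag{5}$$
Hence $Z_w=O_Q(1)$. Since $U\ge V$, we also get
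$$U^{-1}\sum w_i\big(\chi_i-\mathbb E[\chi_i\mid X_i]\big)=o_Q(1)$$
whenever $\chi_i=\chi(X_i,Y_i)$ has bounded conditional second moments.

Put $e_i=\psi(Y_i,\theta_{X_i})$, and apply this to $e_i$, $e_i^2$, $\dot\psi(Y_i,\theta_{X_i})$ and $\omega_{2\delta}(X_i,Y_i)$. By (A2) and (A3),
$$U^{-1}\sum w_i\psi(Y_i,\theta_a)=o_Q(1),\qquad U^{-1}\sum w_ie_i^2=\lambda_a+o_Q(1),$$
$$\sup_{|t-\theta_a|\le\delta}\Big|U^{-1}\sum w_i\dot\psi(Y_i,t)+\Gamma_a\Big|\le\bar\omega(2\delta)+o_Q(1).$$
By monotonicity, $\hat\theta_w$ exists and is unique with probability tending to one, and $\hat\theta_w=\theta_a+o_Q(1)$. It follows that $\hat\Gamma=\Gamma_a+o_Q(1)$ and, as $\psi$ is Lipschitz, $\hat\lambda=\lambda_a+o_Q(1)$.

Each $\Psi(x,\cdot)$ is nonincreasing, and strictly decreasing on a neighbourhood of $\theta_x$ of fixed size. So, for large $n$ and $U>0$, the zero $\bar\theta_w$ is unique and lies between the extreme values of the $\theta_{X_i}$ with $w_i>0$.

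Let $G(t)=\sum w_i\{\psi(Y_i,t)-\Psi(X_i,t)\}$. Integrating $\dot\psi$ between $\bar\theta_w$ and $\hat\theta_w$ gives
$$G(\bar\theta_w)=(\hat\theta_w-\bar\theta_w)\,U\,(\Gamma_a+o_Q(1)).$$
Moreover,
$$\Big|G(\bar\theta_w)-\sum w_ie_i\Big|\le\Big|G(\theta_a)-\sum w_ie_i\Big|+\int_{\theta_a-\eta_n}^{\theta_a+\eta_n}|\dot G(t)|\,dt .$$
Call the right side $H$. By (5) and Minkowski's inequality, $\mathbb E\max H_m^2\le C\eta_n^2\,n\mu(w^2)$. So $H=o_Q(\sqrt V)$ by (4), and $T_w=Z_w+o_Q(1)$. ∎

### Proof of Lemma 2

Shift time so that the forecast date is 0 and the sample is $-n,\dots,-1$. Mark date $i$ with probability $w_i^2$, using independent uniform variables, and let $\iota_i$ be the indicator of a mark. Let $\mathcal H_i$ be generated by the data and marks up to date $i$. We may take $Q=\mathbb P(\cdot\mid\iota_0=1)$.

By Poincaré recurrence, the marked dates form $Q$-almost surely a two-sided sequence $\dots<t_{-1}<t_0=0<t_1<\cdots$. The shift by $t_1$ is the induced transformation, so it preserves $Q$. Put $\mathcal K_j=\mathcal H_{t_j}$, let $N_j$ be the number of marks in $[t_j-n,t_j)$, and let
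$$\zeta_j=\sum_{t_{j-1}<i\le t_j}w_i\xi_i .$$
Let $\zeta_j^*$ be the largest absolute partial sum in this expression.

The number $j-N_j$ is the index of the first mark at or after $t_j-n$, so it is nondecreasing. Applying (4) and (5) to $\iota_i-w_i^2$ gives $N=V+O_Q(\sqrt V)$. This proves (a).

Since $\{i\le t_1\}\in\mathcal H_{i-1}$ for $i\ge1$, we have $Q$-almost surely
$$\mathbb E\Big[\sum_{0<i\le t_1}w_i^2\,\Big|\,\mathcal H_0\Big]=\mathbb E\Big[\sum_{0<i\le t_1}\iota_i\,\Big|\,\mathcal H_0\Big]=1 .$$
In the same way, the part of this sum after any given date has conditional mean at most 1. Expanding the square therefore bounds the conditional second moment of the sum by 3.

Given $\mathcal H_{i-1}$ and $X_i$, the variable $w_i\xi_i$ has mean zero, variance $w_i^2(1+O(\eta_n))$ and fourth moment at most $Cw_i^2$. Optional stopping and Rosenthal's inequality show that, given $\mathcal K_0$, the variable $\zeta_1$ has mean zero and variance $1+O(\eta_n)$, and $\zeta_1^*$ has fourth moment at most $C$. Stationarity gives (b).

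Finally, $\sum_{-n\le i<0}w_i\xi_i$ differs from $S_{N-1}$ by at most $5\max_{0\le j\le N}\zeta^*_{-j}$. By the maximal ergodic inequality,
$$\max_{0\le j\le N}(\zeta^*_{-j})^4\le(N+1)\sup_{\ell\ge0}\frac1{\ell+1}\sum_{j=0}^{\ell}(\zeta^*_{-j})^4=O_Q(N).$$
The difference is thus $o_Q(\sqrt N)$, which proves (c). ∎

### Proof of Lemma 3

Take $c$ large, $L=e^{c^2/2}$ and $M=\lceil c^{12}\rceil$. Choose $\nu_n\to\infty$ with $Q(N\ge\nu_n)\to1$. We consider only outcomes with $N\ge\nu_n$, and sum only over the scales that can occur for them.

By stationarity, for deterministic $b$, $I$ and $E$,
$$Q\big(N_{-b}\in I,\ (\zeta_{-b+j})_{j\ge1}\in E\big)\le Q(N\in I)\ \operatorname{ess\,sup}Q\big((\zeta_j)_{j\ge1}\in E\mid\mathcal K_0\big). \tag{6}$$
The invariance principle holds along every sequence of conditional laws satisfying (b). It therefore applies to the last factor uniformly in the conditioning, and uniformly over scales exceeding a fixed multiple of $\nu_n$.

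*Step 1: the count rarely collapses.* We claim that
$$Q(N_{-N}>LN)\le2/L. \tag{7}$$
We use a mass transport argument. Write $s(t)=t-N_t$. Each integer $t$ with $N_{s(t)}>LN_t$ spreads a unit mass evenly over the $N_{s(t)}$ integers of $[s(s(t)),s(t))$. By stationarity, the left side of (7) is the expected mass received by 0.

Suppose that $t\le t'$ both send mass to 0. Then $s(s(t'))\le0<s(t)$, so $s(t')<t$. Hence there are at most $N_{t'}$ senders up to $t'$. Also
$$N_{s(t')}\le N_{s(t)}+s(t')-s(t)\le N_{s(t)}+N_t\le2N_{s(t)} .$$
So each of them sends at most $2/N_{s(t')}<2/(LN_{t'})$ to 0. As $t'$ is arbitrary, the total is at most $2/L$, which proves (7).

Outside the event in (7), the monotonicity of $s$ gives
$$N-b\le N_{-b}\le(L+1)N\qquad(0\le b\le N). \tag{8}$$

*Step 2: removing the oldest terms.* Put $\ell_j=\lfloor e^{j/M}\rfloor$. Define the random integers $k$ and $r$ by
$$e^{(k+1)/M}\le N<e^{(k+2)/M},\qquad 2^r\le N<2^{r+1}.$$
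For large $n$ we have $1\le N-\ell_k\le3N/M$. Let $b_i=2^i(\lfloor N2^{-i}\rfloor-1)$. Then
$$b_0=N-1,\qquad 2^i\le N-b_i<2^{i+1},\qquad 0<b_i-b_{i+1}\le2^{i+1}.$$
Writing $D(b,i)=\max_{l\le2^{i+1}}|\zeta_{-b+1}+\dots+\zeta_{-b+l}|$, we obtain
$$|S_{N-1}-S_{\ell_k}|\le\sum_{i\ge0:\ 2^i\le N-\ell_k}D(b_i,i).$$
In this sum $i=r-q$ with $2^q>M/6$. If every term satisfies $D(b_i,i)\le2^{i/2+q/3}$, then
$$|S_{N-1}-S_{\ell_k}|\le\sqrt N\sum_{2^q>M/6}2^{-q/6}\le13c^{-2}\sqrt N. \tag{9}$$

For given $r$ and $q$ there are at most $2^{q+1}$ possible values of $b_i$. Under (8), $N_{-b_i}$ lies in $[2^{r-q},(L+1)2^{r+1}]$. As $r$ varies, these intervals cover any point at most $q+\log_2(L+1)+2$ times. By (6), the probability that (8) holds and (9) fails is at most
$$\sum_{2^q>M/6}2^{q+1}\big(q+\log_2(L+1)+2\big)\,\pi_{n,q},$$
where $\pi_{n,q}$ is the supremum, over the relevant $r$, of the essential supremum of the conditional probability that $D(0,r-q)>2^{(r-q)/2+q/3}$.

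Rosenthal's inequality gives $\pi_{n,q}\le C2^{-4q/3}$, so the series is dominated by a convergent one. The invariance principle gives $\limsup_n\pi_{n,q}\le2\exp(-2^{2q/3}/4)$. The upper limit of the series is therefore $O(e^{-c^4})$, with a universal constant.

*Step 3: counting scales.* Put $c_-=c-13c^{-2}$, and define
$$E_j=\{|S_{\ell_j}|>c_-\sqrt{\ell_j}\},\qquad F_j=E_j\setminus\bigcup_{j-M\le l<j}E_l,\qquad F'_j=E_j\cap\bigcup_{j-2M\le l<j-M}E_l .$$
If $|S_{N-1}|>c\sqrt N$ and (9) holds, then $E_k$ occurs. Let $j$ be the smallest index in $[k-M,k]$ for which $E_j$ occurs. Then either $F_j$ or $F'_k$ occurs. Moreover, (8) gives, for every $j\in[k-M,k]$,
$$N_{-\ell_j}\in I_j:=[e^{j/M}/M,\ 6Le^{j/M}].$$
These intervals satisfy
$$\sum_jQ(N\in I_j)\le M\log(6LM)+1. \tag{10}$$

The events $F_j$ and $F_j'$ depend only on $\zeta_{-\ell_j+1},\dots,\zeta_0$, so (6) applies with $b=\ell_j$. Their conditional probabilities converge uniformly to the probabilities $f$ and $f'$ of the same events for the stationary sequence $(O_{j/M})$.

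Any $M$ consecutive events $F_j$ are disjoint. Hence, by (2),
$$Mf\le\mathbb P\Big(\sup_{[0,1]}|O|>c_-\Big)\le(1+o(1))\,c\varphi(c).$$
By (3), $f'\le2M\exp\{-c_-^2/(1+e^{-1/2})\}=O(e^{-0.6c^2})$. Combining the three steps,
$$\limsup_nQ\big(|S_{N-1}|>c\sqrt N\big)\le\frac2L+O(e^{-c^4})+\big(M\log(6LM)+1\big)(f+f').$$
The right side depends only on $c$. Since $\log(6LM)\sim c^2/2$, it is at most $(1+o(1))\Lambda(c)$. ∎

### Proof of Lemma 4

Put $\gamma=c^{-6}$. Outside an event of probability at most $C(R/\gamma)^2e^{-2c^2}=o(e^{-c^2/2})$,
$$|W_v-W_u|\le7c\sqrt{\max(v-u,\gamma)}\qquad(0\le u<v\le R). \tag{11}$$
To see this, use a union bound to control all normalized increments between points of $\gamma\mathbb Z$ by $2c$, and all deviations from the left endpoint of a grid cell by $2c\sqrt\gamma$.

Under (11), the increment over a subinterval of $[0,\ell]$ longer than $(1-\kappa)\ell$ differs from $W_\ell$ by at most $14c\sqrt{\kappa\ell}<c\sqrt\ell$. So in any conflict the inner interval has length at most $(1-\kappa)\ell$.

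For a significant interval with length in $[2^r,2^{r+1})$, round its endpoints down to $2^r\gamma\mathbb Z$. By (11), the normalized increment is still at least $c-15c^{-2}$ in absolute value. Suppose that the outer and inner intervals of a conflict have scales $2^r$ and $2^{r-q}$. There are $O(c^2)$ values of $r$, and at most $C\gamma^{-3}2^q$ rounded pairs for each. The two rounded increments have correlation at most
$$\rho_q=\min(1-\kappa/3,\ 2^{1-q/2}).$$
By (3), a conflict under (11) has probability at most
$$Cc^{20}\sum_{1\le2^q\le R}2^qe^{-c^2/(1+\rho_q)}\le Cc^{24}e^{-c^2/2-\sqrt c/12}+Cc^{20}Re^{-c^2},$$
where the sum was split at $2^q=c^4$. Thus $\mathbb P(\text{conflict})=o(e^{-c^2/2})$.

The interval $[1,R]$ contains $(1+o(1))c^2/2$ ranges of the form $[e^{j(1+2\kappa)},e^{j(1+2\kappa)+1}]$. For each range and each sign, consider the event that $\pm W_\ell>c_+\sqrt\ell$ somewhere in the range. These events all have the same probability, which is $(1+o(1))c\varphi(c)/2$ by (2). If two of them occur, there is a conflict. Hence
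$$p(c)\ge(1+o(1))\,c^2\Big(\tfrac12c\varphi(c)-\mathbb P(\text{conflict})\Big)=(1-o(1))\Lambda(c).\qquad∎$$

### Proof of Lemma 5

Let $\Sigma_j=b^{-1/2}(\xi_1+\dots+\xi_{jb})$, and define it for real $j$ by interpolating the partial sums linearly. Take a large integer $\tau$, and put
$$g(s,j)=|\Sigma_j-\Sigma_s|-c_+\sqrt{j-s}.$$
For an integer $j\ge\tau$, let $\hat s_j$ be the smallest maximizer of $g(\cdot,j)$ among the integers $s\ge0$ with $\tau\le j-s\le\tau R$. Call $j$ an *alarm* if the maximum is positive. Let $s_j$ be the largest $\hat s_k$ over the alarms $k\le j$, or 0 if there is none. Then $s_j$ is nondecreasing, depends only on the first $j$ blocks, and is less than $j$ for $j\ge1$.

Let $j\ge\tau R$. As $\tau\to\infty$, the path $u\mapsto\tau^{-1/2}(\Sigma_j-\Sigma_{j-u\tau})$ converges to $W$ on $[0,R]$ by Donsker's theorem, however $b$ and $j$ vary. The event defining $p(c)$ is open, and the mesh $1/\tau$ tends to zero. So, with probability at least $p(c)-o(1)$ uniformly in $b$ and $j$, the index $j$ is an alarm and this path has no conflict.

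On this event write $s=\hat s_j$ and $s'=s_j=\hat s_k$, where $k\le j$ is an alarm. Then $[s',k]\subset[s,j]$. As there is no conflict, the increments over these intervals have the same sign, and $k-s'>(1-\kappa)(j-s)$. The common sign gives
$$|\Sigma_j-\Sigma_{s'}|\ge|\Sigma_j-\Sigma_s|+|\Sigma_k-\Sigma_{s'}|-|\Sigma_k-\Sigma_s| .$$
We have $g(s,j)>0$. Also $\tau\le k-s\le\tau R$, so $g(s',k)\ge g(s,k)$. Therefore $g(s',j)>-c_+\Delta$, where
$$\Delta=\sqrt{j-s'}-\sqrt{j-s}-\sqrt{k-s'}+\sqrt{k-s}\le\frac{(s'-s)(j-k)}{4(k-s')^{3/2}}\le\frac{\kappa^2}2\sqrt{j-s'} .$$
Since $c_+\kappa^2/2\le c^{-2}$, we conclude that
$$|\Sigma_j-\Sigma_{s_j}|>(c+c^{-2})\sqrt{j-s_j},\qquad j-s_j\ge\tau. \tag{12}$$

We now define the schedule. Put $y_0=-\infty$ and $y_1=0$, and let $y_{j+1}$ be the midpoint of
$$\big(\max(y_j,\ y_{s_j}+1),\ \ y_{s_j+1}+1\big).$$
This interval is nonempty, because by induction $y_j<y_{s_{j-1}+1}+1\le y_{s_j+1}+1$. For $1\le j'\le j$, the difference $y_{j+1}-y_{j'}$ is less than 1 if $j'>s_j$ and greater than 1 otherwise. Also $y_j\in2^{-j}\mathbb Z$ and $y_j<j$. So this is a schedule.

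For $i$ in block $j+1$, the set $I(i)$ consists of the blocks $s_j+1,\dots,j$ and an initial part of block $j+1$. That part adds to $\Sigma_j-\Sigma_{s_j}$ a term of variance at most 1. By (12) and Chebyshev's inequality, $i$ is successful with probability at least $p(c)-\delta/2$ whenever $j\ge\tau R$, provided $\tau$ is large. It remains to take $J>2(\tau R+1)/\delta$. ∎

### Proof of Lemma 6

Here the variables $\xi_i=\psi_0(\varepsilon_i)/\sqrt\lambda$ are i.i.d. Attach to each date an independent infinite supply of auxiliary uniform variables. Let $(c_k)$ list every sufficiently large rational infinitely often.

We construct nested finite Borel partitions $\mathcal P_k$ of $\mathcal F$, with $\mathcal P_0=\{\mathcal F\}$, and nested random cells $A_i^k\in\mathcal P_k$. The cell $A_i^k$ will have the law induced by $\mu$. It will be a shift-equivariant function of the errors before date $i$ and the auxiliary variables up to date $i$. In particular, each stage is stationary and ergodic. Cells of measure zero are ignored.

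*Parameters of stage $k$.* Take $J$ from Lemma 5 with $c=c_k$ and $\delta=1/k$, and put $H=2^{J+2}$. We shall choose $n=n_k>n_{k-1}$ large. The symbols $O$ and $o$ refer to $n\to\infty$, with $J$ and the earlier stages fixed.

Let $\sigma_n=\max_{w\in\mathcal W_n}\mu(w>0)$. By (A4) and the absence of atoms, $\sigma_n\to0$ and $n\sigma_n\to\infty$. Put
$$q=\lceil\sigma_n^{-1/2}\rceil,\qquad m=qJ+\lceil q^{2/3}\rceil,\qquad b_A=\Big\lfloor\frac{n\mu(A)}{Hm}\Big\rfloor\quad(A\in\mathcal P_{k-1}).$$
Then $q\to\infty$, $q\sigma_n\to0$ and $b_A\to\infty$.

Choose a finite refinement $\mathcal P_k$ of $\mathcal P_{k-1}$ with the following properties.

- The $k$th set of a fixed countable base of $\mathcal F$ is a union of cells.
- For each $w\in\mathcal W_n$, the sets $\{w>0\}$ and $\{w\ge1/n\}$ are unions of cells.
- On each cell contained in $\{w\ge1/n\}$, the function $w$ varies by a factor at most $1+n^{-2}$.

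*Grouping the dates.* At each date, independently with a small probability $\pi_k>0$, the following procedure restarts. It runs separately for each $A\in\mathcal P_{k-1}$, on the *$A$-dates*, those $i$ with $A_i^{k-1}=A$.

Cut the successive $A$-dates into blocks of $b_A$ dates, and the blocks into *periods* of $m$ blocks. In every period start $q$ new copies of the schedule of Lemma 5. A copy started in period $t$ requests its $j$th block in period $t+Hy_j$, and reads the variables $\xi_i$ of the block it receives.

All requests for a period are known when it begins. Assign them to its $m$ blocks by a fixed rule. Any excess requests are left unserved and read independent auxiliary copies of the $\xi_i$ instead. The dates given to one copy form a *group*, and each unassigned block forms a group by itself.

At its first date, each group draws a label in $\mathcal P_k$ from $\mu(\cdot\mid A)$, using a fresh auxiliary variable. Let $A^k_i$ be the label of the group containing $i$. The grouping does not depend on these labels, so $A_i^k$ has the required law and the required dependence on the past.

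*Successful dates.* First run the procedure without restarts. Each $\xi_i$ is allocated before it is revealed, so the copies of the schedule are i.i.d. The number of requests in a period is then a sum of independent Bernoulli variables. It has mean at most $qJ$ and never exceeds $qJH$. By Chebyshev's inequality, it exceeds $m$ with probability at most $Jq^{-1/3}$.

Call a date *good* if it is a successful index of its copy and all requests of that copy so far have been served. In each period after the first $JH$, the requested blocks contain on average at least $qJb_A(p(c_k)-1/k)$ successful indices. Overflows in the last $JH$ periods remove on average $o(qb_A)$ of them. The expected proportion of good dates in such a period is therefore at least $p(c_k)-1/k-o(1)$.

With restarts, the time since the last restart is geometric and independent of the other inputs. The probability that a given date is a good $A$-date is thus an Abel mean of the corresponding probabilities without restarts. The lower limit of Abel means is at least that of Cesàro means, and $A$-dates have frequency $\mu(A)$ by the ergodic theorem. So, given $n$, we can choose $\pi_k\le n^{-2}$ such that, for every $A$,
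$$\mathbb P\big(n+1\text{ is a good }A\text{-date}\big)\ge\mu(A)\big(p(c_k)-1/k-o(1)\big). \tag{13}$$

*The statistic at a good date.* With probability $1-o(1)$ the following three conditions hold.

- There is no restart in $[1,n+1]$.
- For every $A$, the number of $A$-dates in $[1,n]$ lies between $(H-1)mb_A$ and $(H+1)mb_A$.
- $\sum_{i=1}^n|\xi_i|\le n^{3/2}$.

Two blocks of one copy are either at most $H-4$ or at least $H+4$ periods apart. So, if these conditions hold and $n+1$ is good, the dates of its group in $[1,n]$ are exactly those of the set $I(\cdot)$ in the definition of success. Also, only $O(q)$ groups meet $[1,n]$.

Condition on the errors, the earlier stages and the grouping with its auxiliary inputs. The labels remain independent. For any $w\in\mathcal W_n$, the probability that another group meeting $[1,n]$ has its label in $\{w>0\}$ is $O(q\sigma_n)=o(1)$.

If this does not happen and the label of $n+1$ lies in $\{w\ge1/n\}$, then $Z_w$ differs from the normalized sum over $I(\cdot)$ by at most $n^{-2}\sum|\xi_i|\le n^{-1/2}$. This holds wherever the $X_i$ lie within their cells. Summing over $A$ and using (13),
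$$\mathbb E\big[w^2(X_{n+1})\mathbb 1\{|Z_w|>c_k-n^{-1/2}\}\big]\ge\big(p(c_k)-1/k-o(1)\big)\,\mu\big(w^2\mathbb 1\{w\ge1/n\}\big), \tag{14}$$
uniformly in $w$. The total mass omitted on the right is at most $|\mathcal W_n|n^{-2}=o(\sum_w\mu(w^2))$. Choose $n_k$ so that all the $o(1)$ terms above are at most $1/k$.

*The process.* The partitions separate points, so the map from a point to its sequence of cells is a Borel injection. By the Lusin–Souslin theorem it has a Borel image and a Borel inverse. The sequence $(A_i^k)_k$ has the law of the cells of a $\mu$-distributed point, and hence defines a point $X_i$ of law $\mu$.

Put $Y_i=\theta_{X_i}+\varepsilon_i$. This process is a factor of an i.i.d. sequence, so it is stationary and ergodic. The error $\varepsilon_i$ is independent of $X_i$ and the past, which gives (A1). Summing (14) over $w$, along the stages with $c_k=c'$, proves the lemma.

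It remains to justify the two assertions about this process in the Remark of Section 5. With probability $\pi_1\cdots\pi_k$, independently of the past, the first $k$ stages all restart at date $i$, and then $A_i^k$ is a fresh draw from $\mu$. Every ball of positive measure contains a cell of positive measure, so its conditional probability is positive. On the other hand, for $n=n_k$, a given window meets the sample with probability at most $O(q\sigma_n)+o(1)$, which tends to zero. ∎
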